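# Noisy Projected Gradient Descent Escapes from Moderately Constrained Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that projected stochastic gradient descent, with Gaussian noise added at every step, escapes from saddle points under inequality constraints without strict complementarity. For an $L$-smooth function on $\mathbb R^d$ and $k$ linear constraints, it gets close to a point with no escape direction of curvature below $-O(L/\kappa)$ in $\mathrm{poly}(d)\,\kappa^{O(k)}$ steps. The same bound holds for any number of smooth convex constraints with independent active gradients, provided that at most $k$ are degenerate at a time. We prove a matching $\kappa^{\Omega(k)}$ lower bound for this method. We also show that occasional perturbations, which suffice without constraints, need superpolynomial time under three linear constraints.

## 1 Introduction

A little noise keeps gradient descent from stalling at strict saddle points. Ge et al. (2015) proved this for unconstrained and equality-constrained problems and left inequality constraints open. Nouiehed, Lee and Razaviyayn (2018) showed that a single linear inequality can trap randomly initialized projected gradient descent. They conjectured that perturbed and stochastic variants do not help.

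Avdiukhin and Yaroslavtsev (2022) showed that gradient *information* suffices. Their algorithm HOUDINI handles $k$ linear inequalities in time $2^k\mathrm{poly}(d)$. It estimates the whole Hessian, enumerates all subsets of constraints, and diagonalizes a matrix for each subset. They asked for a simpler algorithm, for conditions that allow linearly many constraints, and for an extension to non-linear constraints.

We address all three questions by analyzing the simplest candidate:
$$x_{t+1}=\mathrm{Proj}_S\big(x_t-\eta\,g(x_t)+\sqrt{2\eta\tau}\,\zeta_t\big),\qquad \zeta_t\sim\mathcal N(0,I).\tag{1}$$
Here $S\subseteq\mathbb R^d$ is closed and convex, $x_0\in S$, $\eta$ is the step size, and $\tau$ is the temperature. We write $\mathcal B(x,r)$ for a closed ball.

**Assumption 1 (Smoothness).** The objective satisfies $|f|\le B$ on $\mathbb R^d$, its gradient is $L$-Lipschitz, and its Hessian is $\rho$-Lipschitz.

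**Assumption 2 (Stochastic gradient).** Each oracle call uses fresh randomness, $\mathbb E\,g(x)=\nabla f(x)$, and $\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2$.

**Definition 1.1 (Escape).** Let $F$ be a function on a set $K$. A *$(\delta,r,b)$-escape* from $z\in K$ is a continuous path in $K\cap\mathcal B(z,r)$ that starts at $z$, satisfies $F\le F(z)+b$ throughout, and ends where $F<F(z)-\delta$. A point of $S$ from which $f$ has no such escape in $S$ is a *$(\delta,r,b)$-local minimum*.

For $b\ge Lr^2/8$, the segment to any $y\in S\cap\mathcal B(z,r)$ with $f(y)<f(z)-\delta$ is an escape. We then recover the $(\delta,r)$-approximate local minima of Avdiukhin and Yaroslavtsev.

Already $b=\delta$ gives second-order stationarity in *all* feasible directions. Suppose $\rho r^3\le\delta$, and let $z$ be a $(\delta,r,\delta)$-local minimum. Taylor expansion along a segment gives
$$z+h\in S,\quad \|h\|\le r,\quad \nabla f(z)^\top h\le\delta/2\quad\Longrightarrow\quad h^\top\nabla^2f(z)h\ge-4\delta .$$
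So the definition detects curvature of order $-L/\kappa$, where $\kappa=Lr^2/\delta$.

### 1.1 Our Contribution

**Assumption 3 (Moderate constraints).** For some $1\le k\le d$, one of the following holds.

**(a) Few constraints.** $S+N=S$ for a subspace $N$ of codimension at most $k$. This covers every system of $k$ linear inequalities.

**(b) Few degenerate constraints.** $S=\{x: c_i(x)\le0,\ i\in[m]\}$, where $m$ is arbitrary and the $c_i$ are convex. For some $\alpha>0$, the norms of $\nabla c_i$ and $\nabla^2c_i$ and the Lipschitz constant of $\nabla^2c_i$ are at most $1/\alpha$ within distance $\alpha$ of $S$. For $x\in S$, let $A(x)$ be the Jacobian of the constraints in $\mathcal I(x)=\{i:c_i(x)\ge-\alpha\}$. We require:

1. $\|A(x)^\top\lambda\|\ge\alpha\|\lambda\|$ for all $\lambda$.
2. If $\lambda\ge0$ and $\|\nabla f(x)+A(x)^\top\lambda\|\le\alpha$, then at most $k$ entries of $\lambda$ are below $\alpha$.

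In case (b), we take $L$ to also bound $\|\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x)\|$ for the pairs $(x,\lambda)$ in item 2. For linear constraints this is automatic. Strict complementarity corresponds to having no small entries in item 2.

Let $P\ge2$ bound $d,L,1/L,\rho,B,\sigma$ and $1/\alpha$. Assume also that $S$ contains a ball $\mathcal B(o,1/P)$ with $\|o-x_0\|\le P$.

**Theorem 1.2 (Main).** There are absolute constants $C_1,C_2,C_3$ for which the following holds under Assumptions 1–3. Let $\kappa,1/\xi\in[2,P]$, $0<\delta\le P^{-C_2}$ and $b\in[\delta,\kappa\delta]$. Set
$$r=\sqrt{\kappa\delta/L},\qquad \tau=\frac{\delta}{C_1(k\log\kappa+\log(1/\xi))},\qquad T=\delta^{-C_2}e^{4b/\tau}.$$
Run (1) with any $0<\eta\le T^{-C_3}$, and choose $t$ uniformly from $\{0,\dots,\lceil T/\eta\rceil-1\}$. With probability at least $1-\xi$, the iterate $x_t$ is within distance $O(dr/\xi)$ of a $(\delta,r,b)$-local minimum.

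For $b=\delta$ and $\eta=T^{-C_3}$, the number of steps is
$$\mathrm{poly}(P,1/\delta)\cdot\kappa^{O(k)}.$$
This is polynomial for constant $k$. For constant $\kappa$ it is polynomial up to $k=O(\log d)$, and this remains true with no restriction on the barrier ($b=\kappa\delta$).

Under a strict saddle property we obtain true local minima. Write $x^+=\mathrm{Proj}_S(x-\nabla f(x)/L)$, and call $x$ *stationary* if $x^+=x$.

**Corollary 1.3.** Suppose in addition that for some $0<\gamma\le L$:

1. Every $x\in S$ with $L\|x-x^+\|\le1/P$ is within $L\|x-x^+\|/\gamma$ of a stationary point.
2. Every stationary $z$ that is not a local minimum has a unit direction $v$ with $z+v/P\in S$, $\nabla f(z)^\top v=0$ and $v^\top\nabla^2f(z)v\le-\gamma$.

Then, with suitable parameters, a random iterate among the first $\mathrm{poly}(P,1/\epsilon,1/\xi)\,(2L/\gamma)^{O(k)}$ is within $\epsilon$ of a local minimum with probability at least $1-\xi$.

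The exponent $O(k)$ in Theorem 1.2 cannot be improved, even with a different step size. The next two theorems use exact gradients.

**Theorem 1.4 (Matching lower bound).** For $k\ge100$ and $\gamma>0$ below an absolute constant, there is a $1$-smooth quadratic on $S=\mathbb R^{k+1}_{\ge0}$ with no $(\delta,r,b)$-local minimum for any $\delta<\gamma r^2/8$ and $b\ge0$. Nevertheless, for all $\eta\in(0,1]$ and $\tau>0$, iteration (1) started at $0$ satisfies
$$\Pr\Big[\max_{t\le n}\|x_t\|^2>k\tau/\gamma\Big]\le n\,(C\gamma)^{k/200}.$$

It also matters that noise is added frequently. The method of Jin et al. (2017) perturbs the iterate by a uniform vector from a ball. It then takes at least $1/(\eta\gamma)$ noiseless steps in order to detect curvature $-\gamma$. Consider its projected version.

**Theorem 1.5 (Occasional perturbations fail).** Fix $\eta\in(0,1]$. For all small $\gamma$, there are three linear inequalities in dimension $O(\log(1/\gamma))$ and a $1$-smooth quadratic with no $(\delta,r,b)$-local minimum for any $\delta<\gamma r^2/72$ and $b\ge0$, such that the following holds. Run projected gradient descent from $0$. At times at least $1/(\eta\gamma)$ steps apart, replace $x$ by $\mathrm{Proj}_S(x+\zeta)$, where $\zeta$ is uniform in $\mathcal B(0,s)$. Then the probability of leaving $\mathcal B(0,4s)$ within $n$ perturbations is at most $n\,e^{-\Omega(\log^2(1/\gamma))}$.

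### 1.2 Related Work

**Constrained optimization.** Mokhtari, Ozdaglar and Jadbabaie (2018) and Nouiehed et al. (2018) solve non-convex quadratic subproblems. Avdiukhin, Jin and Yaroslavtsev (2019) and Lu et al. (2020) test curvature only along directions that keep the active constraints tight. Davis, Drusvyatskiy and Jiang (2021) and Bianchi, Hachem and Schechtman (2024) prove asymptotic avoidance of *active* strict saddles, a condition of strict complementarity type. More recently, Kontogiannis, Panageas and Pollatos (2026) study the hardness of the search problem, and Jiang et al. (2026) give fast rates for first-order KKT points. We know of no earlier bound for (1) that is polynomial in $d$ and covers saddles with zero multipliers.

**Relationship with HOUDINI.** For $k$ linear constraints HOUDINI remains faster. It also uses a larger radius $r$, and it outputs an approximate local minimum rather than a point near one. Theorem 1.2 shows what plain gradient steps achieve, and it covers larger classes of constraints. Theorem 1.4 shows that these steps cannot attain HOUDINI's bound $2^k\mathrm{poly}(\kappa)$.

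**Langevin dynamics.** Iteration (1) is the projected Langevin algorithm. Known non-convex mixing bounds for it (Lamperski, 2021) are exponential in $1/\tau$. We use four ideas from this literature:

- Zhang, Liang and Charikar (2017) use restricted isoperimetry to reach unconstrained second-order stationary points.
- Balasubramanian et al. (2022) use time-averaged Fisher information in place of mixing.
- Bubeck, Eldan and Lehec (2018) compare (1) with a reflected diffusion.
- Holley, Kusuoka and Stroock (1989) bound spectral gaps using low paths.

The last method loses a factor whose exponent grows with $d$. Our main step is to replace $d$ by $2k$.

### 1.3 Technical overview

We prove that a distribution with small Fisher information relative to $e^{-f/\tau}$ has little mass far from approximate local minima.

**Quadratic case (Section 2).** Relaxing $x$ along unconstrained directions gives a nearby point $z$. We show that every escape from $z$ induces an escape from $x$ inside $x+E$, for one fixed subspace $E$ of dimension at most $2k$. The subspace $E$ comes from a regularized Schur complement. Adjoining the Hessian's images of the constraint normals keeps this complement bounded below, so the base of the exponent does not depend on $d$.

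**General case (Section 3).** We average the quadratic inequality over small balls. Constraints with large multipliers are nearly tight at typical points, so we can freeze their slacks at no exponential cost.

**Notation.** $C$ denotes an absolute constant that may change between occurrences. $O_*(\cdot)$ hides a factor $P^{O(1)}$ that does not depend on $C_2$ or $C_3$.

## 2 Quadratic Case

In this section $L=\tau=1$ and $r^2\ge2k$. Put $\Gamma=(C_0r^2/k)^{2k}$, where $C_0$ is a large absolute constant.

**Theorem 2.1.** Let $K$ be a convex set in a Euclidean space of dimension at most $d$, with $K+N=K$ for a subspace $N$ of codimension at most $k$. Let $Q$ be a quadratic whose Hessian $H$ satisfies $\|H\|\le1$. Suppose that $b\ge\delta$ and $\Gamma e^{-\delta/2}\le\varepsilon\le1/2$, and put
$$\bar r=3dr/\varepsilon,\qquad \ell=11dr^2/\varepsilon .$$
Let $X\subseteq K$ be a bounded Borel set such that, for each $x\in X$, every $z\in(x+N)\cap\mathcal B(x,\bar r)$ has a $(\delta,r,b)$-escape for $Q$ in $K$. Let $\Omega=\{y\in K:\mathrm{dist}(y,X)\le\ell\}$. Then every $\varphi$ that is $C^1$ near $\Omega$ satisfies
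$$\int_X\varphi^2e^{-Q}\le C\varepsilon\int_\Omega\varphi^2e^{-Q}+C\ell^2e^{2b}\int_\Omega\|\nabla\varphi\|^2e^{-Q}.$$

We reduce to the following low-dimensional statement, proved in Appendix B. It requires no bound on the gradient or on the shape of $K$.

**Lemma 2.2.** Let $K\subseteq\mathbb R^q$ be convex, where $q\le2k$, and let $U$ be a quadratic with $\nabla^2U\succeq-8I$. Suppose every point of a bounded Borel set $X\subseteq K$ has a $(\delta,r,b)$-escape for $U$ in $K$, where $\delta,b\ge0$. Then, for $\Omega=\{y\in K:\mathrm{dist}(y,X)\le2r\}$,
$$\int_X\varphi^2e^{-U}\le\Gamma e^{-\delta/2}\int_\Omega\varphi^2e^{-U}+\Gamma^2r^2e^{b}\int_\Omega\|\nabla\varphi\|^2e^{-U}.$$

*Proof of Theorem 2.1.* Write
$$\mathsf N=\int_\Omega\varphi^2e^{-Q},\qquad \mathsf D=\int_\Omega\|\nabla\varphi\|^2e^{-Q},\qquad \omega=\frac{\varepsilon}{9dr^2}.$$
Let $\psi=(1-\mathrm{dist}(\cdot,X)/\ell)_+\,\varphi$. Since $\ell^{-2}\le\varepsilon\omega$,
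$$\int_K\|\nabla\psi\|^2e^{-Q}\le2\mathsf D+2\varepsilon\omega\mathsf N.\tag{2}$$
For $v\in N$, the set $K$ is a union of lines parallel to $v$. Expand $\int_K(\partial_v\psi-\frac12\psi\,\partial_vQ)^2e^{-Q}\ge0$ and integrate by parts along these lines. This gives
$$\int_K\Big(\tfrac14(\partial_vQ)^2-\tfrac12v^\top Hv\Big)\psi^2e^{-Q}\le\int_K(\partial_v\psi)^2e^{-Q}.\tag{3}$$

**Case 1: some unit $v\in N$ has $v^\top Hv\le-\omega$.** Then (2) and (3) give $\int_X\varphi^2e^{-Q}\le4\varepsilon\mathsf N+4\mathsf D/\omega$, which suffices.

**Case 2: no such $v$ exists.** Let $M=H+2\omega I$. Then $\|M\|\le2$, and $M\succeq\omega I$ as a form on $N$. Define
$$V=N^\perp+HN^\perp,\qquad N'=V^\perp\subseteq N,\qquad E=\{e: n^\top Me=0\text{ for all }n\in N'\}.$$
Since $M$ is positive definite on $N'$, the space is the direct sum $E\oplus N'$, and $\dim E=\dim V\le2k$. By construction $N^\perp\subseteq E$.

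*Relaxing along $N'$.* Let $\nu(x)$ minimize $Q(x+n)+\omega\|n\|^2$ over $n\in N'$. Let $v_i$ be an orthonormal eigenbasis of the form $M$ on $N'$, with eigenvalues $\mu_i\ge\omega$. Then
$$a(x):=\nu(x)^\top M\nu(x)=\sum_i(\partial_{v_i}Q(x))^2/\mu_i .$$
Apply (3) to $v_i$, divide by $\mu_i\ge v_i^\top Hv_i$, and sum. By (2),
$$\tfrac14\int_Xa\,\varphi^2e^{-Q}\le(d/2+2\varepsilon)\mathsf N+2\mathsf D/\omega .$$
Hence the points with $a>d/\varepsilon$ contribute at most $6\varepsilon\mathsf N+8\ell^2\mathsf D$. It remains to treat $X'=\{x\in X:a(x)\le d/\varepsilon\}$.

*Transferring the escape.* Let $x\in X'$ and $z=x+\nu(x)$. Since $\|\nu(x)\|\le\sqrt{d/(\varepsilon\omega)}=\bar r$, there is an escape $z+h(s)$. Write $h(s)=e(s)+n(s)$ with $e(s)\in E$ and $n(s)\in N'$. The path $x+e(s)$ starts at $x$. It lies in $K$ because it differs from $z+h(s)$ by elements of $N$.

The quadratic $\tilde Q(y)=Q(y)+\omega\|y-x\|^2$ has Hessian $M$, and $\nabla\tilde Q(z)\perp N'$. Since $E$ and $N'$ are $M$-orthogonal,
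$$\begin{aligned}
Q(x+e)-Q(x)&\le\tilde Q(x+e)-\tilde Q(x)=\tilde Q(z+e)-\tilde Q(z)\\
&\le\tilde Q(z+h)-\tilde Q(z)\\
&\le Q(z+h)-Q(z)+\omega(2r\bar r+r^2).
\end{aligned}$$
The last term is at most $1$. Give $E$ the Euclidean norm $|e|=\|\mathrm{Proj}_Ve\|$. Then $|e(s)|=\|\mathrm{Proj}_Vh(s)\|\le r$. So, in this norm, $x$ has a $(\delta-1,r,b+1)$-escape inside $K\cap(x+E)$.

*Curvature on $E$.* Decompose $e\in E$ orthogonally as $w_1+w_2+n$, with $w_1\in N^\perp$, $w_2\in V\cap N$ and $n\in N'$. Since $n^\top Me=n^\top Mw_1=0$, we have $n^\top Mn=-n^\top Mw_2$. Cauchy–Schwarz for the form $M$ on $N$ gives $n^\top Mn\le w_2^\top Mw_2\le2|e|^2$. Therefore
$$\omega\|e\|^2\le3|e|^2.\tag{4}$$
Moreover,
$$e^\top Me=w_1^\top Mw_1+2w_1^\top Hw_2+(w_2+n)^\top M(w_2+n)\ge-2|e|^2 .$$
Together with (4), this yields $e^\top He\ge-8|e|^2$.

We can now apply Lemma 2.2 to the part of $X'$ in each translate of $E$. By (4), the lemma's domain lies in $\Omega$, and squared gradients in the norm $|\cdot|$ are at most $(3/\omega)\|\nabla\varphi\|^2$. Integrating over the translates gives
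$$\int_{X'}\varphi^2e^{-Q}\le2\varepsilon\mathsf N+3\Gamma^2r^2e^{b+1}\omega^{-1}\mathsf D .$$
Finally, $\Gamma^2\le e^\delta\le e^b$ and $r^2/\omega\le\ell^2$. ∎

## 3 Main result

We return to the parameters of Theorem 1.2. Let $\varepsilon$ be a sufficiently small absolute multiple of $\xi$. We apply Theorem 2.1 with the triple $(\delta/2,2r,2b)$, measuring function values in units of $\tau$ and lengths in units of $\sqrt{\tau/L}$.

With $\Lambda=k\log\kappa+\log(1/\xi)$, its numerical hypotheses become $4C_1\kappa\Lambda\ge2k$ and
$$C_1\Lambda/4\ \ge\ 2k\log(4C_0C_1\kappa\Lambda/k)+\log(1/\varepsilon).$$
The right side is $O(\Lambda\log C_1)$, so both hold for large $C_1$. In the original units, set
$$\bar r=6dr/\varepsilon,\qquad \ell=44(d/\varepsilon)r^2\sqrt{L/\tau},\qquad R=d\ell .$$
These lengths and $r$ are $O_*(\sqrt\tau)$, while $\delta$ and $b$ are $O_*(\tau)$. Taking $C_2$ large makes $\tau$ smaller than any required inverse polynomial in $P$.

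Let $\mathcal X$ be the set of points of $S$ at distance more than $2\bar r$ from the set of $(\delta,r,b)$-local minima. Write $d\mu=e^{-f/\tau}dx$.

**Lemma 3.1.** Every compactly supported Lipschitz function $\varphi$ satisfies
$$\int_{\mathcal X}\varphi^2d\mu\le\frac\xi4\int_S\varphi^2d\mu+e^{4b/\tau}\int_S\|\nabla\varphi\|^2d\mu .$$

By mollification, it suffices to prove this for smooth $\varphi$.

### 3.1 Quadratic approximation: case (a)

Fix $p\in\mathbb R^d$. Let $X=\mathcal X\cap\mathcal B(p,R)$, and let $Q$ be the second-order Taylor polynomial of $f$ at $p$. On $\mathcal B(p,R+2\ell)$ we have $|f-Q|=O_*(\tau^{3/2})\le\tau$.

Every feasible point within $\bar r$ of $X$ has a $(\delta,r,b)$-escape for $f$. This path is a $(\delta/2,2r,2b)$-escape for $Q$. Theorem 2.1 therefore gives
$$\int_X\varphi^2d\mu\le C\int_{S\cap\mathcal B(p,R+2\ell)}\big(\varepsilon\varphi^2+\ell^2e^{4b/\tau}\|\nabla\varphi\|^2\big)d\mu.\tag{5}$$
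Integrate over $p$. The volumes of the two balls differ by the factor $(1+2/d)^d\le e^2$. Since $\varepsilon/\xi$ and $\ell$ are small, Lemma 3.1 follows.

### 3.2 Reducing case (b) to case (a)

**Settled points.** Let $v(x)=x-x^+$ and $w=v^\top\nabla f$. The field $v$ is $3$-Lipschitz, and its outer normal component on $\partial S$ is non-negative. The divergence theorem for $v\varphi^2e^{-f/\tau}$ gives
$$\int_Sw\varphi^2d\mu\le3d\tau\int_S\varphi^2d\mu+2\tau\int_S|\varphi|\,\|v\|\,\|\nabla\varphi\|\,d\mu .$$
Since $w\ge L\|v\|^2$ on $S$ (Fact A.1), it follows that
$$\int_Sw\varphi^2d\mu\le6d\tau\int_S\varphi^2d\mu+\frac{4\tau^2}L\int_S\|\nabla\varphi\|^2d\mu .$$
Call $x$ *settled* if $w(x)\le d\tau/\varepsilon$. The other points contribute at most $\int_S(6\varepsilon\varphi^2+\frac{4\tau}{L}\|\nabla\varphi\|^2)d\mu$ to Lemma 3.1. So it suffices to prove (5) when $X$ consists of the settled points of $\mathcal X\cap\mathcal B(p,R)$.

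A settled point has $\|v\|=O_*(\sqrt\tau)$. The KKT conditions for the projection give multipliers $\lambda(x)\ge0$, supported on constraints active at $x^+$, such that
$$\nabla f(x)+\sum_i\lambda_i(x)\nabla c_i(x^+)=Lv(x).$$
Linear independence gives $\|\lambda(x)\|=O_*(1)$. Taking the inner product with $v(x)$ and using convexity of the $c_i$, we get
$$\sum_i\lambda_i(x)\,|c_i(x)|\le w(x)=O_*(\tau).\tag{6}$$

Assume $X\ne\emptyset$, fix $x^\circ\in X$, and put $\mathcal I=\mathcal I(x^\circ)$ and $A=A(x^\circ)$. Constraints outside $\mathcal I$ are inactive within distance $O_*(\sqrt\tau)$ of $x^\circ$. Every $x\in X$ satisfies $\|\nabla f(x^\circ)+A^\top\lambda(x)\|=O_*(\sqrt\tau)$, and hence $\lambda(x)=\lambda(x^\circ)+O_*(\sqrt\tau)$.

Let $\mathcal J=\{i\in\mathcal I:\lambda_i(x^\circ)\ge\alpha\}$. Assumption 3(b) gives $|\mathcal I\setminus\mathcal J|\le k$. By (6),
$$|c_i(x)|=O_*(\tau)\qquad\text{for all }x\in X,\ i\in\mathcal J.\tag{7}$$

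**Straightening the constraints.** Let $A^\dagger=A^\top(AA^\top)^{-1}$, and define
$$\Psi(y)=y+A^\dagger\big(c_{\mathcal I}(y)-c_{\mathcal I}(x^\circ)-A(y-x^\circ)\big),\qquad s(u)=-c_{\mathcal I}(x^\circ)-A(u-x^\circ).$$
On $\mathcal B(x^\circ,10R)$ we have $D\Psi=I+O_*(\sqrt\tau)$ and $\Psi(y)=y+O_*(\tau)$. Thus $\Psi$ is a diffeomorphism whose image contains $\mathcal B(x^\circ,9R)$. Since $s(\Psi(y))=-c_{\mathcal I}(y)$, it identifies $S$ locally with the polyhedron $K=\{u:s(u)\ge0\}$.

Taylor expansion gives $f\circ\Psi^{-1}=Q+O_*(\tau^{3/2})$. Here $Q$ is the quadratic with the value and gradient of $f$ at $x^\circ$, and with Hessian
$$\nabla^2f(x^\circ)+\sum_i\lambda_i(x^\circ)\nabla^2c_i(x^\circ).$$
This Hessian has norm at most $L$.

Let $a_i$ be the columns of $A^\dagger$. The map $\pi(u)=u+\sum_{i\in\mathcal J}s_i(u)a_i$ sets the slacks in $\mathcal J$ to zero and preserves the others. Within distance $O_*(\sqrt\tau)$ of $x^\circ$ we have $a_i^\top\nabla Q=-\lambda_i(x^\circ)+O_*(\sqrt\tau)$. So every $u\in K$ in this region satisfies
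$$Q(\pi(u))\le Q(u)-\frac\alpha2\sum_{i\in\mathcal J}s_i(u).\tag{8}$$

**Freezing the slacks.** Slice $K$ by fixing the slacks in $\mathcal J$. Each slice is invariant under $N=\ker A$, which has codimension at most $k$ in the slice's ambient affine space. We check the escape hypothesis of Theorem 2.1.

Let $x\in X$ and $z\in(\Psi(x)+N)\cap\mathcal B(\Psi(x),\bar r)$. By (7), the vector $\Delta=\pi(z)-z$ has norm $O_*(\tau)$. The feasible point $\Psi^{-1}(\pi(z))$ is within $2\bar r$ of $x$, so it has an escape for $f$. Let $y(\cdot)$ be the image of this escape under $\Psi$. It stays within $r+O_*(\tau)$ of $\pi(z)$, satisfies $Q(y)\le Q(\pi(z))+b+\tau$, and ends below $Q(\pi(z))-\delta+\tau$.

Stop the path when $Q(\pi(y))$ first equals $Q(\pi(z))-\delta+\tau$. Such a time exists by (8). Until then, (8) also gives
$$\sum_{i\in\mathcal J}s_i(y)\le2(b+\delta)/\alpha=O_*(\tau).$$
Hence $\pi(y)-\Delta$ is a path from $z$ that stays in the slice of $z$ and in $\mathcal B(z,2r)$. Translation by $\Delta$ changes differences of $Q$ along it by at most $2Lr\|\Delta\|\le\tau$. It is therefore a $(\delta/2,2r,2b)$-escape.

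Apply Theorem 2.1 to $\varphi\circ\Psi^{-1}$ in each slice, integrate over the slices, and change variables back. Densities, Jacobians and gradient norms change by at most constant factors, and the domain lands in $S\cap\mathcal B(p,R+2\ell)$. This proves (5), and with it Lemma 3.1. ∎

### 3.3 From the inequality to the iterates

Round $T$ up to a multiple of $\eta$. Assumption 1 gives $\|\nabla f\|\le G:=2\sqrt{LB}$. For large $C_2$, each of $P$, $G$, $1/\tau$ and $1/r$ is at most $T^{1/10}$. Put $D=T^2$ and $S_D=S\cap\mathcal B(x_0,D)$.

While $x_t\in\mathcal B(x_0,D/2)$, one step increases $\|x_t-x_0\|^2$ by at most $\eta(GD+G^2+\sigma^2+2\tau d)$ in expectation. By optional stopping, the iterates leave this ball with probability at most
$$4T(GD+G^2+\sigma^2+2\tau d)/D^2\le\xi/8 .$$
If they do not leave, they coincide with the iterates $\tilde x_t$ of (1) run on $S_D$ with the same randomness.

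Let $X_s$ be the reflected Langevin diffusion on $S_D$ (Fact A.2), with $X_0$ uniform on $x_0+T^{-10}(S_D-x_0)$. Normalize $\mu$ to a probability measure on $S_D$, and let $h_s$ be the density of $X_s$ with respect to it. Since $h_0\le T^{10d}e^{2B/\tau}$, Fact A.2 gives
$$4\tau\int_0^T\!\!\int\|\nabla\sqrt{h_s}\|^2d\mu\,ds\le10d\log T+2B/\tau .$$

Let $\chi$ be a $(4/D)$-Lipschitz cutoff that equals $1$ on $\mathcal B(x_0,3D/4)$ and vanishes outside $\mathcal B(x_0,D)$. Smooth functions are dense in $H^1(S_D)$, so Lemma 3.1 applies to $\chi\sqrt{h_s}$. For $s$ uniform in $[0,T)$, it gives
$$\Pr\big[X_s\in\mathcal X\cap\mathcal B(x_0,3D/4)\big]\le\frac\xi4+e^{4b/\tau}\Big(\frac{32}{D^2}+\frac{10d\log T+2B/\tau}{2\tau T}\Big)\le\frac\xi2 .$$

The following comparison is proved in Appendix C.

**Lemma 3.2.** If $\eta\le T^{-C_3}$, there is a process $Y$ with $\mathbb E\|Y_s-\tilde x_{\lfloor s/\eta\rfloor}\|^2\le T^{-15}$ for all $s<T$. Its law on $[0,T]$ is within total variation $1/T$ of the law of $X$.

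By Markov's inequality, $\|Y_s-\tilde x_{\lfloor s/\eta\rfloor}\|\le\bar r$ except with probability $1/T$. So the random iterate $x_t$ is farther than $3\bar r$ from the $(\delta,r,b)$-local minima with probability at most $\xi/8+\xi/2+2/T\le\xi$. This proves Theorem 1.2. ∎

## 4 Lower bounds

Both examples are quadratic corner saddles in the sense of Avdiukhin and Yaroslavtsev. The proofs are in Appendix D.

**An entropic barrier.** For Theorem 1.4, put $\beta=\sqrt\gamma$. On $\{u\ge0,\ y\in\mathbb R^k_{\ge0}\}$, let
$$f(u,y)=\beta\Big(\frac u{\sqrt k}\sum_iy_i+\frac12\|y\|^2-\frac\beta2u^2\Big).\tag{9}$$
Increasing $u$ is an escape direction at the origin. However, noise keeps the $y_i$ positive on average, and each of them pushes $u$ back.

**A projection that erases the escape.** For Theorem 1.5, put $\theta=\sqrt\gamma$ and $m=\lfloor\log(1/\theta)/(2\log(8/\eta))\rfloor$. With variables $u$, $p$ and $w=(w_0,\dots,w_m)$, let
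$$S=\{p\ge0,\ \ p\pm w_0\le\theta u\},\qquad f=\frac\gamma4u^2-\frac12p^2+\frac12w^\top Jw.\tag{10}$$
Here $J$ is tridiagonal, with $1/2$ on the diagonal and $-1/8$ next to it. Its eigenvalues lie in $[1/4,3/4]$. Escaping requires $p>0$, but a small push on $w_0$ makes the projection set $p$ to zero.

Multiplying either quadratic by a smooth cutoff equal to $1$ on $\mathcal B(0,1)$ gives an instance of Assumptions 1–3 with $L,\rho,B=O(1)$. For $\kappa=C/\gamma$ and small $r$, it has no $(\delta,r,b)$-local minimum in $\mathcal B(0,3/4)$. On (9), iteration (1) with any $\eta\le1$ and $\tau\le\gamma/(4k)$ thus needs $\kappa^{\Omega(k)}$ steps to approach one. On (10), iteration (1) needs $\mathrm{poly}(\kappa)$ steps, whereas occasional perturbations of radius $s\le1/8$ need $\kappa^{\Omega(\log\kappa)}$.

## 5 Conclusion

Noisy projected gradient descent escapes from saddles with $k$ degenerate constraints at a cost of $\kappa^{\Theta(k)}$, up to polynomial factors. It needs neither Hessians nor a search over active sets.

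Our analysis uses a step size of order $\kappa^{-O(k)}/\mathrm{poly}(P,1/\delta)$. We do not know whether an inverse-polynomial step size suffices for all $k$. The sharp constant in the exponent and the case of non-convex feasible sets also remain open.

## A Standard Facts

**Fact A.1.** For $x\in S$ and $v=x-x^+$, the variational inequality for the projection gives $v^\top\nabla f(x)\ge L\|v\|^2$. Consequently $f(x-sv)\le f(x)-sL\|v\|^2/2$ for $s\in[0,1]$.

**Fact A.2.** Let $K$ be compact and convex, with non-empty interior.

1. (Tanaka, 1979.) Every continuous path $w$ starting in $K$ has a unique decomposition $w=Y+\Phi$ such that $Y$ stays in $K$, $\Phi$ is continuous and of bounded variation, $\Phi_0=0$, and $d\Phi_s$ is an outer normal at $Y_s$. The equation $dX=-\nabla f(X)ds+\sqrt{2\tau}\,dW-d\Phi$ has a pathwise unique solution.
2. (Pardoux and Williams, 1994.) This solution is reversible for the probability measure $\mu\propto e^{-f/\tau}$ on $K$. Its Dirichlet form is $\tau\int\|\nabla\varphi\|^2d\mu$ on $H^1(K)$.
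3. (Entropy dissipation; Bakry, Gentil and Ledoux, 2014, §5.2.) If $X_0$ has a bounded density $h_0$ with respect to $\mu$, then the densities $h_s$ of $X_s$ satisfy $4\tau\int_0^T\!\int\|\nabla\sqrt{h_s}\|^2d\mu\,ds\le\int h_0\log h_0\,d\mu$.

## B Missing Proofs from Section 2

*Proof of Lemma 2.2.* The Hessian bound gives, for $t\in[0,1]$,
$$U((1-t)y+tw)\le(1-t)U(y)+tU(w)+4t(1-t)\|y-w\|^2.\tag{11}$$

**Shortening the paths.** Let $y:[0,1]\to K$ be an escape from $x$. Put $t_0=0$, and let $t_{j+1}$ be the last time at which the path is within $\sqrt k$ of $y(t_j)$. Stop on reaching time $1$. Apart from the last one, the selected points are $\sqrt k$-separated and lie in $\mathcal B(x,r)$. So there are at most $(3r/\sqrt k)^q$ of them.

The polygon through the selected points lies in $K\cap\mathcal B(x,r)$ and has length at most $\lambda=r(9r^2/k)^k$. By (11), it satisfies $U\le U(x)+b+k$.

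**Cells.** Take a maximal $r/2$-separated set of centers in $X$. Partition $X$ into Borel cells, each contained in $\mathcal B(c,r/2)\cap\{i\le U<i+1\}$ for a distinct pair of a center $c$ and an integer $i$. Put $\Omega_c=K\cap\mathcal B(c,2r)\subseteq\Omega$. No point belongs to more than $9^q$ of the sets $\Omega_c$.

Fix a cell $Z$ of volume $|Z|>0$, and define
$$\mathsf D_Z=\int_{\Omega_c\cap\{U\le i+b+18k\}}\|\nabla\varphi\|^2,\qquad \mathsf N_Z=\int_{\Omega_c\cap\{U\le i-\delta/2+18k\}}\varphi^2 .$$

**Moving a small copy of the cell.** Let $\theta=k/r^2\le1/2$ and
$$\bar\varphi(y)=\frac1{|Z|}\int_Z\varphi((1-\theta)y+\theta w)\,dw .$$
Let $y$ lie on the polygon of some $x\in Z$, and let $w\in Z$. Then $\|y-w\|\le2r$. By (11), the point $(1-\theta)y+\theta w$ lies in the domain of $\mathsf D_Z$. If $y$ is the endpoint, it lies in the domain of $\mathsf N_Z$.

Jensen's inequality and a change of variables in $w$ now give two bounds. Along the polygon, $\|\nabla\bar\varphi\|^2\le\theta^{-q}\mathsf D_Z/|Z|$. At its endpoint, $\bar\varphi^2\le\theta^{-q}\mathsf N_Z/|Z|$. These hold for every $x\in Z$, so
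$$\int_Z\bar\varphi^2\le2\theta^{-q}(\mathsf N_Z+\lambda^2\mathsf D_Z).$$

For fixed $w\in Z$ and $t\le\theta$, the map $x\mapsto(1-t)x+tw$ has Jacobian at least $2^{-q}$ and sends $Z$ into the domain of $\mathsf D_Z$. Integrating $\nabla\varphi$ along these segments gives $\int_Z(\varphi-\bar\varphi)^2\le2^qr^2\mathsf D_Z$. Hence
$$\int_Z\varphi^2e^{-U}\le4e^{-i}\theta^{-q}\big(\mathsf N_Z+(\lambda^2+r^2)\mathsf D_Z\big).$$
Sum over $i$ using $\sum_{i\ge U-h}e^{-i}\le2e^{h-U}$, and then sum over $c$. Since $\theta^{-q}\le(r^2/k)^{2k}$, the lemma follows for large $C_0$. ∎

## C Missing Proofs from Section 3

*Proof of Lemma 3.2.* Realize $\sqrt\eta\,\zeta_t$ as the increments of a Brownian motion $W$. Let $Y_0$ have the law of $X_0$. For $s\in[t\eta,(t+1)\eta)$, define
$$dY_s=-\nabla f(\tilde x_t)ds+\sqrt{2\tau}\,dW_s-d\Phi_s,$$
$$Z_s=\tilde x_t-(s-t\eta)\nabla f(\tilde x_t)+\sqrt{2\tau}(W_s-W_{t\eta}),$$
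where $\Phi$ reflects $Y$ in $S_D$. Let $\Delta=\sup_{s<T}\|Z_s-\tilde x_{\lfloor s/\eta\rfloor}\|$. Summing fourth moments over the $T/\eta$ intervals gives $\mathbb E\Delta^4\le\eta T^{O(1)}$.

Since $\mathcal B(o,1/P)\subseteq S_D$, we have $\langle Y-o,d\Phi\rangle\ge d|\Phi|/P$. Itô's formula for $\|Y-o\|^2$ gives
$$\frac2P|\Phi|_T\le4D^2+4DGT+2\tau dT+2\sqrt{2\tau}\int_0^T\langle Y-o,dW\rangle .$$
Thus $\mathbb E|\Phi|_T^2\le T^{O(1)}$.

Within an interval, $\langle Y-\tilde x_t,d\Phi\rangle\ge0$, so
$$d\|Y-Z\|^2=-2\langle Y-Z,d\Phi\rangle\le2\Delta\,d|\Phi| .$$
At the end of the interval, $\tilde x_{t+1}$ is obtained from the left limit of $Z$ by adding the oracle error and projecting. The error is conditionally centered, so it adds at most $\eta^2\sigma^2$ to the expected squared distance from $Y$. The projection does not increase that distance. Summing over intervals,
$$\mathbb E\|Y_s-Z_s\|^2\le T^{-16}+2\,\mathbb E[\Delta|\Phi|_T]+\eta T\sigma^2\le T^{-16}+\eta^{1/4}T^{O(1)}.$$
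Together with the bound on $\Delta$, this proves the first claim for large $C_3$.

The drift of $Y$ differs from $-\nabla f(Y_s)$ by a bounded adapted process of norm at most $L\|Y_s-\tilde x_{\lfloor s/\eta\rfloor}\|$. By Girsanov's theorem and uniqueness in Fact A.2, the relative entropy of the law of $Y$ with respect to that of $X$ is at most $L^2T^{-14}/(4\tau)$. Pinsker's inequality proves the second claim. ∎

*Proof of Corollary 1.3.* Take $\kappa=64(L/\gamma)^2$ and $b=\delta$. Apply Theorem 1.2 with $P$ enlarged to exceed $\kappa$, $1/\xi$ and $1/\epsilon$, and with $\delta$ a sufficiently small inverse polynomial. It suffices to show that every $(\delta,r,\delta)$-local minimum $z$ is within $r$ of a local minimum.

Iterate $x\mapsto x^+$ from $z$ until reaching a point $y$ with $L\|y-y^+\|\le8\delta/r$. By Fact A.1, after length $s>0$ along this polygon, $f$ has dropped by more than $4\delta s/r$. Since $z$ has no escape, the process stops within length $r/4$.

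There is a stationary point $z^*$ with $\|y-z^*\|\le8\delta/(r\gamma)\le r/4$. Since $\nabla f(z^*)^\top(y-z^*)\ge0$, on the segment from $y$ to $z^*$ we have
$$f\le f(y)+L\|y-z^*\|^2\le f(z)+\delta .$$
Suppose $z^*$ is not a local minimum, and continue in its direction $v$ for distance $r/2$. As $r$ is small, this segment is feasible and $f(z^*+sv)\le f(z^*)-\gamma s^2/4$ on it. The final value is at most $f(z)+\delta-\gamma r^2/16\le f(z)-3\delta$. We have built an escape from $z$, a contradiction. ∎

## D Missing Proofs from Section 4

*Proof of Theorem 1.4.* From any point, move $y$ radially towards $0$. If $\|y\|\ge r/2$, this lowers (9) by at least $\beta r^2/8$ within distance $r/2$. Otherwise reach $y=0$ and increase $u$ by $r/2$, which lowers it by at least $\gamma r^2/8$. Both paths are monotone, which proves the first claim.

Measure lengths in units of $\sqrt{\tau/\beta}$. Put $h=\eta\beta\le\beta$ and $a=u/\sqrt k$. Denoting the next iterate by hats, one step is
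$$\hat u=\Big((1+h\beta)u-\tfrac h{\sqrt k}\textstyle\sum_iy_i+\sqrt{2h}\,\zeta_0\Big)_+,\qquad \hat y_i=\big(y_i-h(y_i+a)+\sqrt{2h}\,\zeta_i\big)_+ .$$
We must bound the probability that $u^2+\|y\|^2$ exceeds $k/\beta$.

Define $\psi:\mathbb R\to[0,1]$ by $\psi(0)=0$ and $\psi'(y)=\max(0,\min(y,2-y))$. Write $\bar y=\min(y,1)$. Let $c$ be a small absolute constant, take $\beta\le c/100$, and suppose for now that $100\le a^2\le c/\beta$. Then $ha^2\le c$. We claim that each coordinate satisfies
$$\mathbb E\psi(\hat y)-\psi(y)\ge h\big(\tfrac14-2a\bar y\big).\tag{12}$$
Write $\psi(\hat y)=\psi(y+\Delta)$, where $\Delta=-h(y+a)+\sqrt{2h}\,\zeta$.

- If $y\ge4$, then $y+\mathbb E\Delta\ge2$. Since $\psi(w)\ge1-(2-w)_+^2/2$, the left side of (12) is at least $-h$.
- If $1/2\le y<4$, then $\mathbb E\Delta^2\le3h$. Using $|\psi''|\le1$, the left side is at least $-h((4+a)\bar y+3/2)$. This suffices because $(a-4)\bar y\ge3$.
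- If $y<1/2$, the first-order term has mean at least $-2ha\bar y$. The Taylor remainder is at least $\Delta_+^2/2-2\Delta_+^3$, whose mean is $h(1/2-O(\sqrt c))\ge h/4$.

Let $Z=u^2-\sum_i\psi(y_i)$, so that $Z\ge0.99u^2$ whenever $a\ge10$. Put $p=k/100$ and $\lambda=p/Z<10^{-3}$. Let $m=(1+h\beta)u-\frac h{\sqrt k}\sum_i\bar y_i$. Then $\hat u^2\le(m+\sqrt{2h}\,\zeta_0)^2$, $m^2\le1.1Z$, and
$$m^2\le u^2+h\Big(2ck+hk-2a\sum_i\bar y_i\Big).$$
The Gaussian moment generating function gives
$$\log\mathbb Ee^{\lambda\hat u^2}\le-\tfrac12\log(1-4\lambda h)+\frac{\lambda m^2}{1-4\lambda h}\le\lambda m^2+\lambda h(3+6p).$$
Since $\psi$ is $1$-Lipschitz, Gaussian concentration and (12) give
$$\log\mathbb Ee^{-\lambda(\psi(\hat y_i)-\psi(y_i))}\le\lambda h\big(2a\bar y_i-\tfrac14+\lambda\big).$$
The coordinates are conditionally independent, and the terms in $\bar y_i$ cancel. Hence
$$\log\mathbb Ee^{\lambda(\hat Z-Z)}\le\lambda h\big(3+6p+2ck+hk+\lambda k-k/4\big)\le0 .$$
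Because $\hat Z_+^p\le Z^pe^{\lambda(\hat Z-Z)}$, we conclude that $\mathbb E\hat Z_+^p\le Z^p$.

When $a<10$, we instead use $\hat u\le11\sqrt k+|\zeta_0|$, which gives $\mathbb E\hat Z_+^p\le(200k)^p$. Stop when $u^2$ first exceeds $ck/\beta$. After $n$ steps, the stopped value of $Z_+^p$ has mean at most $n(200k)^p$. So stopping occurs with probability at most $n(C\beta)^p$.

Finally, $\hat y_i\le|(1-h)y_i+\sqrt{2h}\,\zeta_i|$ in every state. Hence $\mathbb Ee^{\|\hat y\|^2/4}\le e^{hk+(1-h)\|y\|^2/4}$. By Jensen's inequality and induction, $\mathbb Ee^{\|y\|^2/4}\le e^k$ at every step. The probability that $\|y\|^2>k/(2\beta)$ within $n$ steps is thus at most $ne^{k-k/(8\beta)}\le n\beta^p$. Adding the two bounds and substituting $\beta=\sqrt\gamma$ completes the proof. ∎

*Proof of Theorem 1.5.* From any feasible point of (10), shrink $w$ radially to $0$, raise $p$ to $\theta u$, and then follow the ray $p=\theta u$, on which $f=-\gamma u^2/4$. This path is feasible and monotone. Stop as soon as one stage has length $r/3$. That stage lowers $f$ by at least $\gamma r^2/72$, which proves the first claim.

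By homogeneity, take $s=1$. Before projection, a gradient step gives
$$\tilde u=(1-\eta\gamma/2)u,\qquad\tilde p=(1+\eta)p,\qquad\tilde w=(I-\eta J)w .$$
The projection changes only three coordinates:
$$(\hat u,\hat p,\hat w_0)=(\tilde u,\tilde p,\tilde w_0)-\lambda_+(-\theta,1,1)-\lambda_-(-\theta,1,-1)+\lambda_0(0,1,0),$$
with non-negative multipliers. If $\hat p>0$, then $\lambda_0=0$ and $\lambda_++\lambda_-<\tilde p\le2\theta u$. In that case $\hat u\le(1+2\gamma)u$, and so
$$\hat p>0\quad\Longrightarrow\quad p>0\ \text{ and }\ |\tilde w_0|\le\theta\hat u+2\theta u\le4\theta u.\tag{13}$$
In particular, once $p=0$ it stays zero until the next perturbation.

Every gradient step multiplies $\|x\|^2$ by at most $1+3\gamma$. A step with $p=0$ multiplies $\|x\|$ by at most $1-\eta\gamma/2$. Suppose $\|x\|\le2$ just before a perturbation. For small $\gamma$, the norm is then at most $3.1$ during the next $m$ steps. If $p$ vanishes within these steps, the norm decreases from then on. By the next perturbation it is at most
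$$3.1\,(1-\eta\gamma/2)^{1/(\eta\gamma)-m}\le2 .$$

It remains to bound the probability that $p$ survives $m$ steps, conditionally on the past. By (13), survival requires $|\tilde w_0|\le16\theta$ at each step $j=1,\dots,m$. Write the perturbation as $(\zeta_u,\zeta_p,\zeta_0,\dots,\zeta_m)$. Since $J$ is tridiagonal and the projection involves only $(u,p,w_0)$, induction shows that at step $j$
$$\tilde w_0=(\eta/8)^j\zeta_j+F_j(\zeta_u,\zeta_p,\zeta_0,\dots,\zeta_{j-1})$$
for some function $F_j$.

Given the earlier coordinates, $\zeta_j$ must therefore lie in an interval of length $32\theta(8/\eta)^j\le32\sqrt\theta$. So the surviving perturbations have volume at most $8(32\sqrt\theta)^m$. The unit ball in dimension $d=m+3$ has volume at least $(2/\sqrt d)^d$. The survival probability is thus at most
$$d^{d/2}(32\sqrt\theta)^m=e^{-\Omega(\log^2(1/\gamma))}.$$
A union bound over the $n$ perturbations completes the proof. ∎
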